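# Hierarchical clustering along a spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every connected graph with positive edge lengths has a spanning tree that preserves the cost of the optimal $k$-clustering, up to an absolute constant, for *all* $k$ at once. Cost means the largest cluster diameter, the data may be any subset of the vertices, and no extra clusters are used. It follows that every graph has a hierarchical clustering whose clusters are connected and whose cost, measured inside the clusters, is within a constant factor of optimal at every level. Earlier techniques give a logarithmic factor for such hierarchies. Minimum spanning trees and shortest-path trees have no constant guarantee.

*Key words:* Hierarchical clustering, spanning tree, $k$-center, strong diameter

## 1 Introduction

A tree on a set of data points is a compact description of a hierarchical clustering. Delete its edges one at a time, and after $k-1$ deletions the components form a $k$-clustering. Dasgupta and Long [6] construct their hierarchies in this way. They prove that in any metric space the tree can be chosen so that every level is within a factor of eight of optimal.

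Their tree may join any two points. Often, however, the metric comes from a network of roads, cables or contacts, and only some pairs are actually linked. A cluster may then be disconnected, its members close to one another only by way of other clusters. Can the tree be chosen *inside the network*?

For a single $k$ this is easy: choose good centers and grow a shortest-path forest from them. But the forests for different $k$ conflict. Small $k$ calls for direct routes over long distances, whereas large $k$ calls for nearby routes to merge. Nor can a spanning tree preserve all distances, as a cycle shows. We prove that it can nevertheless preserve all clustering costs.

Let $G=(V,E)$ be a finite connected graph with positive edge lengths, and let $X\subseteq V$ be a set of $n$ data points. For a connected subgraph $F$ containing $X$, write $d_F$ for its shortest-path metric. Let $\mathrm{opt}_k(F)$ be the least $r$ such that $X$ can be partitioned into at most $k$ sets of $d_F$-diameter at most $r$.

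**Theorem 1** *There is an absolute constant $\alpha$ such that, for any $G$ and $X$, some spanning tree $T$ of $G$ satisfies*
$$\mathrm{opt}_k(T)\le \alpha\cdot\mathrm{opt}_k(G)\quad\text{for every }k.$$

**Remark** Radius and diameter differ by at most a factor of two, so the same holds for the $k$-center cost. Equivalently, $T$ preserves all covering numbers of $X$, up to a constant factor in the radius.

Such a tree yields a hierarchy.

**Theorem 2** *In the same setting, $X$ has a hierarchical clustering in which, for each $k$, the $k$ clusters lie in vertex-disjoint subtrees of $T$ of diameter at most $16\alpha\cdot\mathrm{opt}_k(G)$. If $X=V$, the hierarchy is obtained by deleting the edges of $T$ one at a time.*

The construction is deterministic. Its running time is polynomial in $|V|$ and in the ratio of the longest edge to the shortest. Our value of $\alpha$ is enormous, so these are chiefly existence results.

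The two most familiar spanning trees do not have this property.

**Theorem 3** *For a minimum spanning tree, $\mathrm{opt}_k(T)/\mathrm{opt}_k(G)$ can be $\Omega(n)$. For shortest-path trees it can be arbitrarily large on nine points, whatever the root.*

## 2 Hierarchies and spanning trees

The factor of eight in [6] rests on the farthest-first traversal of González [9] and on geometrically spaced scales. Charikar *et al.* [5] obtained the same factor for an online problem. Arutyunova and Röglin [2] have since shown that the best possible factor for the diameter is $3+2\sqrt2$. None of these results keeps clusters connected. Connected $k$-center clustering has been studied for one $k$ at a time, with a connectivity graph unrelated to the metric [7].

The closest work we know concerns *strong diameter*, the diameter of the subgraph that a cluster induces. Busch *et al.* [4] introduced the *cluster aggregation* problem of coarsening a partition while controlling strong diameters. The best bound we know for general graphs [3] is as follows. Given clusters of strong diameter $\Delta$ and a set of centers, whole clusters can be assigned to centers so that each vertex reaches its center, within the merged cluster, by a path at most $O(\Delta\log|V|)$ longer than its distance to the nearest center. Applying this at scales that grow by a factor $\Theta(\log |V|)$ gives a hierarchy whose strong diameters are within $O(\log|V|)$ of optimal. Constant bounds for aggregation are given in [3] for special classes, such as graphs of bounded pathwidth. Theorem 2 removes the logarithm from the hierarchy in all graphs, and realizes every level in one tree.

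Spanning trees with other simultaneous guarantees often must lose a logarithm. This is so for average stretch [1] and for universal Steiner trees (see [3]). There are also positive results. Khuller, Raghavachari and Young [10] approximate a minimum spanning tree and a shortest-path tree at once, and Goel and Post [8] layer such trees to approximate all concave single-sink routing costs. Theorem 1 is in the same spirit. Those constructions are governed by total edge length, however, which says little about the number of clusters when lengths are arbitrary. We have not found the question answered by Theorem 1 in the literature.

Besides the geometric scales of [5,6], we borrow two ideas. Describing a tree as the steepest descent of a height function is suggested by the landscape functions of branched transport [12]. The rule for merging routes is union by rank [13].

## 3 A spanning tree for every $k$

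Write $d=d_G$ and $B(A,r)=\{v:d(v,A)\le r\}$. Let $N_F(Y,r)$ be the least number of sets of $d_F$-diameter at most $r$ that cover $Y$. We seek a tree with $N_T(X,\alpha r)\le N_G(X,r)$ for all $r>0$.

### 3.1 A first attempt

It is tempting to replace each edge of the tree in [6] by a shortest path. Take five data points, forming two paths $o,a',a$ and $o,b',b$ of unit edges, and add an edge $a'b'$ of tiny length $\varepsilon$. A farthest-first traversal from $o$ next picks $a$ and $b$, both with parent $o$. Their shortest paths already form a spanning tree, in which $\mathrm{opt}_4$ is $1$ instead of $\varepsilon$.

So long routes must merge when they pass through the same small cluster. But each merge costs a detour, and a route may meet many clusters at each of many scales. We need to keep these detours from accumulating.

### 3.2 Scales and height functions

We first allow a constant factor more clusters, but only in prescribed regions. Fix
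$$K=150,\qquad \beta=K^2,\qquad C_0=12(7+300\beta),\qquad C=2C_0+1 .$$

**Lemma 4** *Let $G$ have unit edge lengths, and let $r_0,\dots,r_J$ be positive integers with $r_{j-1}=\beta r_j$. Let $A_0=\{o\},A_1,\dots,A_J$ be nonempty vertex sets with $A_j\subseteq B(A_i,r_i)$ whenever $i<j$. Then $G$ has a spanning tree $T$ such that*

*(1) $d_T(x,o)<4r_0$ for all $x\in B(o,r_0)$;*

*(2) $N_T(B(A_i,r_i),16r_i)\le C|A_i|$ for all $i$.*

The proof runs through Section 3.4. Call $f:V\to\mathbf R$ a *height function* if every $v\ne o$ has positive *slope*
$$\delta_f(v)=\max_{uv\in E}\,\big(f(v)-f(u)\big).$$
Joining each $v\neq o$ to a lowest neighbor gives a spanning tree $T_f$, directed toward $o$. A vertex $v\ne o$ is *$i$-slow* for $f$ if $\delta_f(v)<K^i$.

We will arrange that a path starting near $A_i$ cannot descend steeply for long, and that there are few $i$-slow vertices near $A_i$. Then only a few such paths can be disjoint.

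We build height functions $f_0,\dots,f_J$, from coarse to fine. For $i\le j$ put
$$R_{i,j}=6r_i-24(r_{i+1}+\dots+r_j)\ \ge\ 5r_i ,$$
and let $\sigma_{i,j}$ count the vertices of $B(A_i,R_{i,j})$ that are $i$-slow for $f_j$. We maintain five properties.

- **(a)** $|f_j(u)-f_j(v)|\le K^jd(u,v)$ for all $u,v$.
- **(b)** $|f_j-f_{j-1}|\le 36K^jr_j$ everywhere, if $j\ge1$.
- **(c)** $f_j(x)-f_j(y)\le 2K^jr_j$ if $x\in B(A_j,r_j)$ and $d(x,y)\le4r_j$.
- **(d)** $\sigma_{j,j}\le C_0|A_j|r_j$.
- **(e)** $\sigma_{i,j}\le(1+24r_j/r_i)\,\sigma_{i,j-1}$ for $i<j$.

They hold for $f_0=d(\cdot,o)$, and in fact $\sigma_{0,0}=0$. The changes allowed by (b) are summable:
$$\sum_{j>i}36K^jr_j\le\frac{36}{K-1}K^ir_i<\frac12K^ir_i. \tag{1}$$

**Lemma 5** *Suppose $f_i$ satisfies (c). Let $x_0,\dots,x_{4r_i}$ be vertices, consecutive ones equal or adjacent, with $x_0\in B(A_i,r_i)$. Let $h_0\ge\dots\ge h_{4r_i}$ satisfy $|h_l-f_i(x_l)|\le K^ir_i/2$. Then at least $r_i$ of the differences $h_l-h_{l+1}$ are less than $K^i$.*

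PROOF. The $4r_i$ differences are nonnegative, and by (c) their sum is at most $3K^ir_i$.

### 3.3 Merging routes at one scale

Suppose $f_0,\dots,f_{j-1}$ have been built. Abbreviate
$$f=f_{j-1},\quad s=K^{j-1},\quad r=r_j,\quad t=12r,\quad A=A_j,\quad m=|A|.$$
Assign each vertex of $U=B(A,6r)$ to a nearest point of $A$. This divides $U$ into $m$ *cells* of diameter at most $t$. Let $H$ be the union of the paths in $T_f$ from $A$ to $o$. Many of these paths may cross the same cell, and we thin them out in three steps.

**Step 1: blocks.** At most $2m$ vertices of $H$ lie in $A$ or have two or more children in $H$. Cutting at these vertices splits the edges of $H$ into at most $2m$ directed paths. Scan each path toward $o$. If the current vertex lies in $U$ and at least $t$ edges of the path remain, declare the next $t$ edges a *block* and resume from its end. Otherwise advance one edge. A block belongs to the cell containing its start.

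At most $2mt$ edges of $H$ start in $U$ and lie in no block. An interior vertex of a block has exactly one child in $H$, is not in $A$, and lies on no other block.

**Step 2: diversions.** For each cell that has a block, choose a lowest start $c$ among its blocks, and call $f(c)$ the *level* of the cell. A block $z_0,\dots,z_t$ of this cell is *crossing* if $f(z_t)<f(c)$. All its other blocks will be diverted to $c$.

To do this, regard the vertices of $H$ as *nodes*. A node $z$ keeps its height $f(z)$, but also has a *position* $p(z)\in V$, initially $z$ itself. Its *successor* is initially its parent in $H$. To divert a block, move the positions of $z_1,\dots,z_{t-1}$ onto a walk of $t$ steps from $z_0$ to $c$, and make $c$ the successor of $z_{t-1}$. Here and below a walk may stand still, so such a walk exists.

Starts and ends of blocks are not moved, and neither are the nodes of $A$ or the root. Since $f(c)\le f(z_t)$ for a diverted block, every node $z\ne o$ satisfies
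$$f(z)-f(\text{successor of }z)\ge\delta_f(z)>0,\qquad d(z,p(z))\le2t. \tag{2}$$

**Step 3: walkers.** Place a walker of rank $0$ on each node of $A$. Process the nodes, and the cells that have blocks, in decreasing order of height or level. In case of a tie, nodes go first.

- *At a node $z$.* If any walkers are present, mark $z$ as *used* and let $\rho(z)$ be their largest rank. One walker of that rank moves to the successor of $z$, or stays if $z=o$. The others die.

- *At a cell.* Consider the walkers that have entered its crossing blocks. Such a walker, of rank $\rho$, is *ready* if it completed at least $\beta(\rho+1)^4$ blocks before the present one. If any are ready, a ready walker of largest rank *wins*, and its rank increases by one if another ready walker has the same rank. The other ready walkers *lose* and die. The interior nodes of each loser's block are declared unused. That block is replaced by a *connector*: a walk of $2t$ steps, through new nodes, from its start to the end of the winner's block.

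When a cell is processed, the starts of all its crossing blocks have been processed and none of their ends has. Each walker under consideration is therefore still on its block, with the rank it had on entering. The connector exists because two starts in one cell are at most $t$ apart. A connector from $u$ to $y$ satisfies
$$f(u)>f(y),\qquad \rho(y)\ge\rho(u)+1, \tag{3}$$
and $\rho(u)$ is the loser's rank.

**Lemma 6** *At most $(3+300\beta)m$ blocks are entered by walkers, and there are at most $m$ connectors.*

PROOF. There are at most $m$ deaths, which bounds the number of connectors. Of the walkers entering the diverted blocks of a cell, all but at most one die on reaching $c$. Of the ready walkers on its crossing blocks, all but at most one lose. These two kinds of blocks therefore number at most $2m+m$.

Each promotion from rank $\rho$ is accompanied by the death of another walker of rank $\rho$. So at most $m/2^\rho$ walkers ever have rank $\rho$. The number of crossing blocks entered by walkers that are not ready is thus at most
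$$\sum_{\rho\ge0}\frac m{2^\rho}\,\beta(\rho+1)^4=300\beta m .$$

Let $Z$ consist of the used nodes and the new nodes of connectors. It contains $A$ and $o$. Each $z\in Z\setminus\{o\}$ has one outgoing *step*, to a node $z^+\in Z$ at the same or an adjacent position. The step is either part of a connector or an *ordinary* step to the successor of $z$.

For used nodes define
$$\phi(z)=f(z)+\frac{4ts}{\rho(z)+1},$$
and interpolate $\phi$ linearly along connectors. Ranks do not decrease along ordinary steps. So (2) and (3) give
$$\phi(z)-\phi(z^+)\ \ge\ \begin{cases}\delta_f(z)&\text{for an ordinary step,}\\[2pt] s/(\rho+1)^2&\text{on the connector of a loser of rank }\rho.\end{cases} \tag{4}$$
Moreover
$$|\phi(z)-f(p(z))|\le6ts\qquad\text{for all }z\in Z. \tag{5}$$
For used nodes this follows from (a) and (2). On a connector from $u$ to $y$, the value of $\phi$ lies between $f(y)$ and $f(u)+4ts$, and every position is within $2t$ of both ends.

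The new function is
$$f_j(v)=\min\Big\{\,f(v)+3tKs,\ \ \min_{z\in Z}\big[\phi(z)+Ks\cdot d(v,p(z))\big]\Big\}. \tag{6}$$

### 3.4 A guarantee at all scales

**Lemma 7** *$f_j$ is a height function satisfying (a)–(e).*

PROOF. Every term in (6) is $Ks$-Lipschitz in $v$, which gives (a). By (5) and the $s$-Lipschitz property of $f$,
$$f-6ts\le f_j\le f+3tKs,$$
which gives (b). For (c), choose $a\in A$ within $r$ of $x$. Then
$$f_j(x)\le f(a)+6ts+Ksr,\qquad f_j(y)\ge f(a)-5rs-6ts.$$
The difference is at most $(K+149)sr\le2Ksr$.

For each $v\ne o$, fix a term attaining the minimum in (6). There are three types of vertex.

(i) *The term of a node $z$ with $p(z)\ne v$.* Moving toward $p(z)$ shows that $\delta_{f_j}(v)\ge K^j$.

(ii) *The term of a node $z$ with $p(z)=v$.* Then $z\ne o$, and $f_j(p(z^+))\le\phi(z^+)<f_j(v)$. So $p(z^+)$ is a neighbor of $v$, and $\delta_{f_j}(v)\ge\phi(z)-\phi(z^+)$.

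(iii) *The first term.* Then $\delta_{f_j}(v)\ge\delta_f(v)$.

In every case the slope is positive, so $f_j$ is a height function.

If $d(v,p(z))\le 2t$ for some $z\in Z$, the term of $z$ is at most $f(v)+8ts+2tKs$, which is less than the first term. Hence a vertex of type (iii) is not in $U$ and, by (2), is not a used node.

For (d), it follows that every $j$-slow vertex in $U$ has type (ii). Each is therefore the starting position of a step of $Z$. There are at most $2tm$ connector steps and at most $(3+300\beta)tm$ ordinary steps in blocks. At most $2tm$ other steps start in $U$. The total is $(7+300\beta)tm=C_0mr$.

For (e), fix $i<j$. Let $W$ be the set of vertices in $B(A_i,R_{i,j-1})$ that are $i$-slow for $f$, so that $|W|=\sigma_{i,j-1}$. Consider a vertex $v\in B(A_i,R_{i,j})$ that is $i$-slow for $f_j$. It cannot have type (i).

If $v$ has type (iii), then $v\in W$, and we charge $v$ to itself. If it has type (ii) and the step from $z$ is ordinary, we charge it to $z$. Here $z\in W$ by (4), because $d(z,v)\le 2t=R_{i,j-1}-R_{i,j}$. No vertex is charged twice, since a node has only one position and vertices of type (iii) are not used nodes.

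Each remaining $v$ is the starting position of a step on a connector with $s/(\rho+1)^2<K^i$. For such a connector,
$$\beta(\rho+1)^4>\beta\cdot K^{2(j-1-i)}=\beta^{j-i}.$$
Its loser was ready, and so had already made at least $\beta^{j-i}t=12r_i$ moves. Let $z_0,\dots,z_{4r_i}$ be the first nodes it visited, starting from $z_0\in A_j\subseteq B(A_i,r_i)$.

Apply Lemma 5 with $x_l=p(z_l)$ and $h_l=f(z_l)$. Its hypothesis follows from (b) and (1), because $|f(z_l)-f(p(z_l))|\le2ts\le36K^jr_j$. By (2), at least $r_i$ of the nodes that this walker left are $i$-slow for $f$. They lie within $5r_i+2t\le R_{i,j-1}$ of $A_i$, so they belong to $W$.

At most one walker ever leaves a node. There are therefore at most $|W|/r_i$ such connectors, each with $2t=24r_j$ steps. Altogether $\sigma_{i,j}\le|W|+24r_j|W|/r_i$.

PROOF OF LEMMA 4. Take $T=T_{f_J}$. By (e),
$$\sigma_{i,J}\le e^{24/(\beta-1)}\sigma_{i,i}\le2\sigma_{i,i}.$$
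Suppose $x\in B(A_i,r_i)$ and $d_T(x,o)\ge4r_i$. Call the first $4r_i$ edges of its path to $o$ the *window* of $x$. By (1) and Lemma 5, with heights given by $f_J$, the window contains at least $r_i$ vertices that are $i$-slow. They all lie in $B(A_i,5r_i)$.

Since $\sigma_{0,J}=0$, there are no windows for $i=0$. This proves the first claim.

For general $i$, a maximal family of vertex-disjoint windows has at most $\sigma_{i,J}/r_i\le2C_0|A_i|$ members. Every $x\in B(A_i,r_i)$ is within $T$-distance $8r_i$ of $o$ or of the start of one of them. This proves the second.

### 3.5 Exactly $k$ clusters

We now remove the factor $C$. At scale $r$, a data point with no other data point nearby needs its own cluster in $G$ as well as in $T$. We apply Lemma 4 only around the other points, and at a scale so much larger than $r$ that each center replaces $C$ optimal clusters.

The obstacle is a tight group of points far from all the rest. Call $S\subsetneq X$ *$\lambda$-isolated* if $|S|\ge2$ and $d(S,X\setminus S)>\lambda\operatorname{diam}(S)$. A *tree for $X$* will mean a subtree of $G$ that contains $X$ and has all its leaves in $X$. Put
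$$\gamma=3\cdot258^{C},\qquad \alpha_0=16\beta\gamma.$$

**Lemma 8** *Suppose edge lengths are integers, $|X|\ge2$, and $X$ has no 128-isolated subset. Then there is a tree $T$ for $X$, of diameter at most $8\operatorname{diam}(X)$, with $N_T(X,\alpha_0r)\le N_G(X,r)$ for all $r>0$.*

PROOF. Let $r_j=\operatorname{diam}(X)/\beta^j$, and let $A_0=\{o\}$ for some $o\in X$. For $j\ge1$ set
$$Y_j=\{x\in X:\ d(x,X\setminus\{x\})\le r_j/\gamma\},$$
and let $A_j$ be a maximal subset of $Y_j$ with pairwise distances greater than $r_j$. The sets $Y_j$ decrease, $Y_j\subseteq B(A_j,r_j)$, and $X\subseteq B(o,r_0)$. So $A_j\subseteq B(A_i,r_i)$ for $i<j$.

Let $J$ be the last index with $A_J\ne\emptyset$. Subdivide all edges into pieces of length $\beta^{-J}$, and apply Lemma 4 with this as the unit. Prune the result to a tree $T$ for $X$. It consists of whole edges of $G$ and has diameter at most $8r_0$.

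Fix $r>0$. If $\gamma r>r_1$, then $8r_0\le\alpha_0r$ and one cluster suffices. Otherwise choose $j\ge1$ with $\gamma r\le r_j<\beta\gamma r$, and let $I=X\setminus B(A_j,r_j)$. Then
$$N_T(X,\alpha_0r)\le|I|+C|A_j|,$$
by Lemma 4, or trivially if $A_j$ is empty. It remains to find this many data points pairwise more than $r$ apart in $G$. Each point of $I$ lies outside $Y_j$, so it is more than $r$ from every other data point.

Take $a\in A_j$, and let $u_l=258^l\,r_j/\gamma$ for $0\le l<C$. The set $X\cap B(a,u_l)$ has at least two points and has diameter at most $2u_l<r_0$. It is a proper subset of $X$ and is not 128-isolated. So some data point $x_l$ satisfies
$$u_l<d(a,x_l)\le257u_l .$$
These $C$ points are pairwise more than $u_0\ge r$ apart, and lie within $r_j/3$ of $a$. Points obtained from different $a$ are more than $r_j/3\ge r$ apart, and none lies in $I$.

Isolated sets can be handled recursively, and the losses do not compound.

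**Lemma 9** *If edge lengths are integers, every nonempty $X$ has a tree $T$, of diameter at most $16\operatorname{diam}(X)$, with $N_T(X,2\alpha_0r)\le N_G(X,r)$ for all $r>0$.*

PROOF. We use induction on $|X|$, the case of one point being trivial. If two 64-isolated sets intersect, one of them with the larger diameter contains the other. So the maximal ones, together with singletons, form a partition $S_1,\dots,S_q$ of $X$ with $q\ge2$.

Let $D_a=\operatorname{diam}(S_a)$, and let $T_a$ be the tree for $S_a$ given by induction. For $a\ne b$ we have $d(S_a,S_b)>32(D_a+D_b)$, and hence
$$d(T_a,T_b)>16(D_a+D_b)\ge\operatorname{diam}(T_a)+\operatorname{diam}(T_b), \tag{7}$$
where each tree's diameter is measured within that tree. In particular the trees are disjoint. Contract each $T_a$ to a point $x_a$, obtaining a graph $G'$ with data set $X'$.

Consider a simple path of length $\ell$ in $G'$ between two different data points, and split it at the data points it visits. By (7), the corresponding trees, including those at its ends, have total diameter at most $\ell$. Undoing the contractions therefore at most doubles its length. This has the following consequence.

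(∗) If a set of at least two points of $X'$ has diameter $\ell$ in a connected subgraph of $G'$, then its preimage in $X$ has diameter at most $2\ell$ in that subgraph with the trees $T_a$ restored.

Contraction does not increase distances. By (∗), the preimage of a 128-isolated subset of $X'$ would be a 64-isolated set containing two of the parts $S_a$, which is impossible. So Lemma 8 gives a tree $T'$ for $X'$. Restoring the trees $T_a$ yields a tree $T$ for $X$, of diameter at most $16\operatorname{diam}(X)$ by (∗).

Fix $r$, and partition $X$ into $k=N_G(X,r)$ clusters of diameter at most $r$. Let $k_a=N_G(S_a,r)$. If $k_a>1$, then $D_a>r$, so $S_a$ is more than $r$ from the rest of $X$. It is then a union of at least $k_a$ clusters, all with the same image in $G'$. Consequently
$$N_{T'}(X',\alpha_0r)\le N_{G'}(X',r)\le k-\sum_a(k_a-1).$$
Take a partition of $X'$ attaining the left side. Replace each part with at least two points by its preimage. Replace each singleton $\{x_a\}$ by the at most $k_a$ clusters that induction provides in $T_a$. This gives at most $k$ clusters, each of $T$-diameter at most $2\alpha_0r$.

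Theorem 1 follows with $\alpha=4\alpha_0$. Scale the shortest edge to length one and round all lengths up, which at most doubles distances. Apply Lemma 9, and extend its tree to a spanning tree.

For the running time, note that an isolated set is the intersection of $X$ with a ball about any of its points, so these sets are easy to find. The recursion makes $O(n)$ calls. Each runs logarithmically many stages on a subdivided graph whose size is polynomial in $|V|$ and the longest rounded edge length.

### 3.6 From the tree to a hierarchy

Root $T$ anywhere. The *top* of a subtree is its vertex nearest the root. Choose $\ell_0>0$ smaller than every edge length, and let $\ell_j=4^j\ell_0$.

**Lemma 10** *There are families $\mathcal F_0,\mathcal F_1,\dots$, each consisting of vertex-disjoint subtrees of $T$ that cover $X$, such that*

*(1) each member of $\mathcal F_{j-1}$ is contained in a member of $\mathcal F_j$;*

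*(2) each member of $\mathcal F_j$ contains a data point and lies within $T$-distance $2\ell_j$ of its top;*

*(3) $|\mathcal F_j|\le N_T(X,\ell_j)$.*

PROOF. Let $\mathcal F_0$ consist of the single data points. To build $\mathcal F_j$, repeat the following while some member of $\mathcal F_{j-1}$ is unassigned.

Take an unassigned member whose top $v$ is farthest from the root, and call one of its data points the *witness*. Let $q$ be the highest ancestor of $v$ within distance $\ell_j$, possibly $v$ itself. If $q$ lies in a member of $\mathcal F_{j-1}$, move $q$ up to the top of that member. Every old member now lies either inside or outside the full subtree below $q$. Form a new member from all unassigned ones inside, together with their paths to $q$.

The new member lies within $\ell_j+2\ell_{j-1}+2\ell_{j-1}=2\ell_j$ of $q$. Members formed later avoid the subtree below $q$, so the family is disjoint. Their witnesses also lie outside that subtree, and hence are more than $\ell_j$ from the present witness. This gives the third claim.

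To prove Theorem 2, start with no edges and insert those of $\mathcal F_1$, then the new edges of $\mathcal F_2$, and so on, one at a time. The number of components containing data points falls from $n$ to $1$, by at most one per insertion. Define the $k$-clustering at the first moment this number equals $k$.

For $k<n$, let $j$ be least with $\ell_j\ge\mathrm{opt}_k(T)$. Then $|\mathcal F_j|\le k$, so each of the $k$ components lies in a member of $\mathcal F_j$. Its diameter is at most $4\ell_j<16\,\mathrm{opt}_k(T)$. When $X=V$, every edge of $T$ is eventually inserted, and reversing the order gives the required sequence of deletions.

## 4 Worst-case performance of standard spanning trees

### 4.1 Minimum spanning trees

Take a path of $n-1$ vertices with unit edges, and join all of them to one further vertex by edges of length two. With $X=V$, we have $\mathrm{opt}_1(G)\le4$. A minimum spanning tree contains the whole path, so $\mathrm{opt}_1(T)\ge n-2$.

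### 4.2 Shortest-path trees

Glue two copies of the graph in Section 3.1 at $o$, and let all nine vertices be data points. Then $\mathrm{opt}_7(G)=\varepsilon$. Wherever the root is, one copy is entered only through $o$, and a shortest-path tree omits the short edge of that copy. At most one pair of points is then at distance less than one in the tree, so $\mathrm{opt}_7(T)\ge1$. This completes the proof of Theorem 3.

## 5 Practical issues and open questions

### 5.1 The constant

Our $\alpha$ is exponential in $C$, which itself exceeds $10^8$. The exponential arises only in Lemma 8. By [2], the factor in Theorem 2 cannot be less than $3+2\sqrt2$. Does requiring connected clusters make the best factor any larger?

### 5.2 Other cost functions

Plaxton [11] gave constant-factor hierarchies for the $k$-median cost. Does every graph have one spanning tree that preserves this cost for all $k$?

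### 5.3 Efficiency

Our running time depends on the edge lengths because we subdivide edges. Can the tree be found in time polynomial in $|V|$ alone?
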